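# Random step sizes and the best guaranteed order of an iterative algorithm for affine mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang proved strong convergence of an anchored algorithm for mixed equilibrium and fixed point problems. For affine problems on a whole Hilbert space, we determine how much of the best constant-step order of convergence can be guaranteed by parameters fixed in advance. Suppose that, with anchor weights of order $1/n$, some constant step size gives the error $O(n^{-\nu})$, where $0<\nu\le1$. Then an explicit convergent sequence of random step sizes almost surely gives an error of at most $n^{-\min\{2\nu/3,\,1/2\}+o(1)}$. No deterministic or random parameter sequences chosen independently of the problem guarantee a larger exponent, while a constant step size guarantees only $\nu/2$. We also construct affine problems on which the random step sizes have exactly twice the order of every constant step size. For orders up to one, the factor two is the largest possible.

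**MSC:** 47J25; 47H09; 47H05

**Keywords:** mixed equilibrium problem; strictly pseudo-contractive mapping; random step size; order of convergence; lower bound

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, a monotone bifunction $F:C\times C\to\mathbb R$ and an $\alpha$-inverse-strongly monotone mapping $A:C\to H$. We write $MEP$ for the set of solutions $z\in C$ of the mixed equilibrium problem

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Given also a $\kappa$-strict pseudo-contraction $S:C\to C$, one seeks a point of $\Omega=\mathrm{Fix}(S)\cap MEP$, which is assumed to be nonempty.

Takahashi and Takahashi [1] treated this problem for nonexpansive $S$ by an anchored iteration. Yao, Liou and Kang [2] later introduced the algorithm

$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-(\alpha_nu_n+(1-\alpha_n)x_n)\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S_\gamma z_n,\end{cases}\tag{1.2}$$

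where $S_\gamma=\gamma I+(1-\gamma)S$, $\gamma\in[\kappa,1)$ and $u_n\to u$. Under standard assumptions on $F$, $\alpha_n$ and $\beta_n$, they showed that $x_n\to p=\mathrm{Proj}_\Omega(u)$. Their theorem admits all step sizes such that $\lambda_{n+1}-\lambda_n\to0$ and $\lambda_n/(1-\alpha_n)$ stays in a compact subset of $(0,2\alpha)$. It gives no rate and does not distinguish among these step sizes.

For Halpern's iteration, Lieder [3] found the sharp bound on the fixed point residual. Rates for $\|x_n-p\|$ require more information about the problem. Barros *et al.* [4] derived them from Hölder error bounds. For the related Lavrentiev regularization, Hofmann, Kaltenbacher and Resmerita [5] used variational and approximate source conditions, and Plato [6] proved converse results for accretive linear operators. In these works the exponent is tied to one operator or one error bound. Altschuler and Parrilo [7] accelerated gradient descent on separable convex functions by random step sizes, some of which are very long. Such steps are not allowed in (1.2).

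We ask how far the order of (1.2) can be improved within the admitted step sizes. We answer this question for affine data with $C=H$. Take $u_n\equiv u$, a constant $\beta_n$ and the weights $\alpha_n$ of order $1/n$ specified in (2.1) below. Suppose that some constant step size, unknown to the user, gives order $\nu\in(0,1]$, and put

$$\Psi(\nu)=\min\{2\nu/3,\ 1/2\}.$$

We show that a vanishing random perturbation of any admissible constant step size almost surely gives order at least $\Psi(\nu)$ (Theorem 3.1). No parameter sequences chosen independently of the problem can guarantee more (Theorem 3.2). Without the perturbation, the guarantee is only $\nu/2$ (Remark 3.5). On some problems the perturbation even doubles the order of the best constant step size (Theorem 3.3).

We do not treat nonlinear data or rules that adapt the step size to the problem. We also leave open whether a deterministic sequence can guarantee $\Psi(\nu)$.

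Several ideas are borrowed. Randomization is used to destroy coherent oscillations in [8] and [9]. Our perturbation is the classical model of $1/f$ noise as a sum of telegraph signals [10], and multiplying an equation by such signals before averaging is the device of Shapiro and Loginov [11]. The lower bound makes a coupling constant complex, as in spectral averaging [12].

## 2 Preliminaries

We call the problem *affine* if $C=H$, $F(x,y)=\langle Bx,y-x\rangle$ with $B$ monotone, and $A,B,S$ are continuous affine mappings. The assumptions on $A$ and $S$ mean that, with $D=I-S$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \langle Dx-Dy,x-y\rangle\ge\tfrac{1-\kappa}2\|Dx-Dy\|^2.$$

Fix an affine problem and an anchor $u$. A *run* is a sequence generated by (1.2) from any $x_0\in H$, with $\gamma\in[\kappa,1)$ and

$$u_n\equiv u,\quad\beta_n\equiv\beta\in(0,1),\quad\alpha_n=\frac K{n+n_0},\quad n_0>K\ge\frac1{1-\beta},\quad\lambda_n\in[a,b]\subset(0,2\alpha).\tag{2.1}$$

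Different runs may have different values of $x_0,\beta,\gamma,K,n_0,a,b$. A run is *stationary* if $\lambda_n$ is constant. The *order* of a bounded sequence $\{x_n\}$ is

$$\sup\{\nu\ge0:\|x_n-p\|=O(n^{-\nu})\}.$$

The random step sizes are defined as follows. Let $\{\xi_{j,n}\}_{n\ge0}$, $j=0,1,\dots$, be independent Markov chains on $\{-1,1\}$. The $j$th chain starts from the uniform distribution and changes sign at each step with probability $2^{-j-1}$. Choose $\bar\lambda\in(0,2\alpha)$ and $0<\rho<\min\{\bar\lambda,2\alpha-\bar\lambda\}$. Put $\lambda_0=\bar\lambda$ and

$$\lambda_n=\bar\lambda+\frac{\rho}{(J+1)^2}\sum_{j=0}^J\xi_{j,n},\qquad2^J\le n<2^{J+1}.\tag{2.2}$$

Every realization converges to $\bar\lambda$. If $n_0$ is large enough, every realization satisfies the hypotheses of [2, Theorem 3.1].

We translate so that $p=0$. Then $S$ is linear and the constant terms of $A$ and $B$ cancel in (1.2), so we may take $A$ and $B$ to be linear. Put $M=A+B$, $\tau_n=(1-\beta)\alpha_n$ and

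$$T_\lambda=(I+\lambda B)^{-1},\qquad P_\lambda=S_\gamma T_\lambda,\qquad W_\lambda=\beta I+(1-\beta)P_\lambda(I-\lambda A).$$

The operators $T_\lambda$, $S_\gamma$ and $I-\lambda A$ are nonexpansive for $0<\lambda\le 2\alpha$. Writing $P_n=P_{\lambda_n}$ and $W_n=W_{\lambda_n}$, a run satisfies

$$x_{n+1}=W_nx_n+\tau_nP_n(u-x_n).\tag{2.3}$$

As soon as $b\le2\alpha(1-\alpha_n)$, we have $\|x_{n+1}\|\le(1-\tau_n)\|x_n\|+\tau_n\|u\|$. Hence runs are bounded.

The symbol $\lesssim$ denotes an inequality up to a constant that depends only on the problem, the anchor and the runs under discussion. For (2.2), these constants are not random. Define a seminorm and its dual by

$$|x|^2=\langle Ax,x\rangle+\langle Bx,x\rangle+\langle Dx,x\rangle+\|Bx\|^2,\qquad|e|_*=\sup_{|x|\le1}\langle e,x\rangle\in[0,\infty].$$

Clearly $|x|\lesssim\|x\|$. For $G\in\{A,B,D,M\}$, the operator $G+G^*$ is positive and $\|Gx\|\lesssim|x|$. The Cauchy–Schwarz inequality therefore gives

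$$|\langle(G+G^*)x,y\rangle|\le2|x||y|,\qquad\|Gx\|+\|G^*x\|\lesssim|x|,\qquad|Gx|_*\lesssim\|x\|.\tag{2.4}$$

**Lemma 2.1** *Uniformly for $\lambda\in[a,b]$ and $x\in H$,*

(i) $|x|^2\lesssim\|x\|^2-\|W_\lambda x\|^2$;

(ii) $\big|(I-W_\lambda)x-(1-\beta)((1-\gamma)D+\lambda M)x\big|_*\lesssim|x|$;

(iii) $|(I-W_\lambda)x|_*+|(I-P_\lambda)x|_*\lesssim\|x\|$ *and* $|W_\lambda x|\lesssim|x|$.

*Proof* Let $z=T_\lambda(I-\lambda A)x$ and $\delta=x-z=\lambda(Ax+Bz)$. Then

$$\frac{\|x\|^2-\|W_\lambda x\|^2}{1-\beta}=(\|x\|^2-\|z\|^2)+(\|z\|^2-\|S_\gamma z\|^2)+\beta\|\delta+(1-\gamma)Dz\|^2.$$

The first two terms satisfy

$$\begin{aligned}\|x\|^2-\|z\|^2&=\|\delta\|^2+2\lambda\langle Ax,x\rangle-2\lambda\langle Ax,\delta\rangle+2\lambda\langle Bz,z\rangle\\&\ge\Big(1-\sqrt{\lambda/(2\alpha)}\Big)\big(\|\delta\|^2+2\lambda\langle Ax,x\rangle\big)+2\lambda\langle Bz,z\rangle,\\ \|z\|^2-\|S_\gamma z\|^2&=2(1-\gamma)\langle Dz,z\rangle-(1-\gamma)^2\|Dz\|^2\ge0.\end{aligned}$$

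Thus $\|x\|^2-\|W_\lambda x\|^2$ dominates, in turn, $\|\delta\|^2$, $\langle Ax,x\rangle$, $\langle Bz,z\rangle$, $\|Dz\|^2$, $\langle Dz,z\rangle$ and $\|Bz\|^2=\|\delta/\lambda-Ax\|^2$. Each term of $|\cdot|^2$ is the square of a bounded seminorm, so $z$ can be replaced by $x=z+\delta$. This proves (i).

Next, direct calculation gives

$$I-P_\lambda=(\lambda B+(1-\gamma)D)T_\lambda,\qquad I-W_\lambda=(1-\beta)\big((1-\gamma)D+\lambda M-\lambda(I-P_\lambda)M\big).$$

Together with (2.4), these identities yield (ii), the first part of (iii), and $\|(I-W_\lambda)x\|\lesssim|x|$. The last bound implies the second part of (iii). □

For an interval of integers $Q=[q,n)$, let

$$X(Q)=\sum_{k=q}^{n-1}W_{n-1}\cdots W_{k+1}u,$$

where an empty product is $I$. Since the $W_k$ are nonexpansive, $\|X(Q)\|$ is subadditive over adjacent intervals.

**Lemma 2.2** *Every run satisfies* $\|x_n\|\lesssim n^{-1/2}+n^{-1}\max_{q<n}\|X([q,n))\|$.

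*Proof* Let $\bar x_0=x_0$ and $\bar x_{n+1}=(1-\tau_n)W_n\bar x_n+\tau_nu$. By (2.3), the difference $d_n=x_n-\bar x_n$ satisfies

$$d_{n+1}=(1-\tau_n)W_nd_n+\tau_ne_n,\qquad e_n=(W_n-I)x_n+(P_n-I)(u-x_n).$$

Lemma 2.1(iii) gives $|\langle e_n,W_nd_n\rangle|\lesssim|d_n|$. Lemma 2.1(i) and Young's inequality then give

$$\|d_{n+1}\|^2\le(1-\tau_n)^2\|d_n\|^2+O(\tau_n^2).$$

Since $\tau_n\ge1/(n+n_0)$, the increments of $(n+n_0-1)^2\|d_n\|^2$ are bounded above. Hence $\|d_n\|\lesssim n^{-1/2}$.

Up to a term of norm $O(1/n)$ coming from $x_0$, the vector $\bar x_n$ equals $\sum_{k<n}c_kW_{n-1}\cdots W_{k+1}u$, where $c_k=\tau_k\prod_{k<i<n}(1-\tau_i)$. The $c_k$ are nondecreasing because $1/\tau_{k+1}-1/\tau_k\le1$. Abel summation bounds the norm of the sum by $\tau_{n-1}\max_{q<n}\|X([q,n))\|$. □

The next lemma derives an approximate source condition from a rate, in the spirit of [5, 6].

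**Lemma 2.3** *Suppose that a run satisfies $\|x_n\|=O(n^{-\nu})$, where $0<\nu\le1$, and let $N\ge1$.*

(i) *We have $u=h+e$ with $\|h\|\lesssim N^{-\nu}$ and $|e|_*\lesssim N^{1-\nu}$.*

(ii) *If $\lambda_n\equiv\lambda$, then $P_\lambda u=(I-W_\lambda)y+h$ with $\|y\|\lesssim N^{1-\nu}$ and $\|h\|\lesssim N^{-\nu}$.*

*Proof* Summing (2.3) over $N\le n<2N$ gives

$$\sum\tau_nP_nu=\sum(I-W_n)x_n+O(N^{-\nu}).$$

The sum $\sum\tau_n$ is bounded away from zero, and division by it proves (ii). For (i), write $P_nu=u-(I-P_n)u$ and apply Lemma 2.1(iii). □

**Lemma 2.4** *Let $A=0$, $\lambda_n\equiv\lambda$ and $x_0=u$. Suppose that $P_\lambda(u+y)=y$. Then, for $n\ge1$,*

$$\|x_n\|\le\min\Big\{\|u\|,\ c(\|u\|+\|y\|)\frac{\log(n+1)}n\Big\},$$

*where $c$ depends only on $K$ and $n_0$.*

*Proof* The first bound follows by induction. The map $x_n\mapsto x_{n+1}$ is $(1-\tau_n)$-Lipschitz and sends $\alpha_ny$ to $\alpha_ny-\tau_n\alpha_nP_\lambda y$. Hence $t_n=\|x_n-\alpha_ny\|$ satisfies

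$$(n+n_0)t_{n+1}\le(n+n_0-1)t_n+\frac{(K^2+K)\|y\|}{n+n_0}.$$

Summation proves the second bound. □

We now come to the main estimate. For $m\ge1$, put

$$[y]_m=(\|y\|\,|y|)^{1/2}+m^{-1/2}\|y\|.$$

Note that $|y|\lesssim[y]_m$ and $\|y\|\le\sqrt m\,[y]_m$. To each finite decomposition of $u$ we attach a cost $R$:

$$u=h+e+\sum_k(Dv_k+Mw_k),\qquad R=\sqrt m\,\|h\|+|e|_*+\sum_k([v_k]_m+[w_k]_m).\tag{2.5}$$

Let $\Delta_m$ be the infimum of these costs. A term $Dv$ could be included in $e$ at a cost $\lesssim\|v\|$. The effect of the random steps is to reduce this cost to $[v]_m$.

**Lemma 2.5** *Let $Q$ be an interval of $m$ integers.*

(i) *For any step sizes in $[a,b]$ and any decomposition $u=h+e$,*
$$\|X(Q)\|^2\lesssim1+m(\sqrt m\,\|h\|+|e|_*)^2.$$

(ii) *For the step sizes* (2.2) *and $Q\subset[2^J,2^{J+1})$,*
$$\mathbb E\|X(Q)\|^2\lesssim(J+1)^4(1+m\Delta_m^2).$$

*Proof* Shift the time index so that $Q=[0,m)$. Let $X_0=0$ and $X_{n+1}=W_nX_n+u$, so that $X(Q)=X_m$. Put

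$$\Gamma=\max_{0\le l\le m}\sum_{n=1}^l\mathbb E\langle u,X_n\rangle,$$

and fix an $l$ at which the maximum is attained. In this proof, sums without limits run over $0\le n<l$. Let $\bar X=\sum\mathbb EX_n$.

*Step 1: the energy estimate.* We have $\|X_{n+1}\|^2\le\|W_nX_n\|^2+2\langle u,X_{n+1}\rangle$. By Lemma 2.1(i), it follows that $\sum\mathbb E|X_n|^2\lesssim\Gamma$ and

$$\max_{n\le m}\mathbb E\|X_n\|^2\le2\Gamma,\qquad\|\bar X\|\le m\sqrt{2\Gamma},\qquad|\bar X|\le\sum\mathbb E|X_n|\lesssim\sqrt{m\Gamma}.\tag{2.6}$$

Moreover,

$$\Gamma=\langle u,\bar X\rangle+\mathbb E\langle u,X_l\rangle\le\langle u,\bar X\rangle+\|u\|\sqrt{2\Gamma}.\tag{2.7}$$

For deterministic steps and $u=h+e$, these inequalities give $\Gamma\lesssim\sqrt{m\Gamma}(\sqrt m\,\|h\|+|e|_*)+\sqrt\Gamma$. This proves (i). From now on, the steps are given by (2.2), and we put $\varepsilon=\rho(J+1)^{-2}$ and $r_j=2^{-j}$.

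*Step 2: correlation with one chain.* Let $\mathbb E_j$ denote expectation over the $j$th chain with all other chains fixed. Put

$$Y_n=\mathbb E_jX_n,\qquad Z_{j,n}=\mathbb E_j(\xi_{j,n}X_n),\qquad Z'_{j,n}=\mathbb E_j(\xi_{j,n}X_{n+1}).$$

The vector $X_{n+1}$ depends only on the signs up to time $n$, so $Z_{j,n+1}=(1-r_j)Z'_{j,n}$. With the other chains fixed, $W_n$ is a function of the uniform sign $\xi_{j,n}$. Conditioning on this sign gives

$$Y_{n+1}+\xi_{j,n}Z'_{j,n}=W_n(Y_n+\xi_{j,n}Z_{j,n})+u.$$

Taking squared norms and averaging over the sign, we obtain

$$\|Y_{n+1}\|^2+\|Z'_{j,n}\|^2\le\|Y_n\|^2+\|Z_{j,n}\|^2+2\langle u,Y_{n+1}\rangle.$$

Since $\|Z'_{j,n}\|^2\ge\|Z_{j,n+1}\|^2+r_j\|Z'_{j,n}\|^2$ and $Y_0=Z_{j,0}=0$, summation yields $r_j\sum\mathbb E\|Z'_{j,n}\|^2\le2\Gamma$. Therefore

$$\sum\mathbb E\|Z_{j,n}\|\le\sum\mathbb E\|Z'_{j,n}\|\le\sqrt{2m\Gamma/r_j}.\tag{2.8}$$

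*Step 3: separating the two operators.* Fix $y\ne0$. Among the $j$ with $1\le2^j\le m$, choose one for which $r_j$ is closest to $|y|/\|y\|$. Then $j\le J$ and

$$r_j^{1/2}\|y\|+r_j^{-1/2}|y|\lesssim[y]_m.\tag{2.9}$$

Write $s\simeq t$ when $|s-t|\lesssim\sqrt{m\Gamma}\,[y]_m$. For any random signs $\psi_n$, Lemma 2.1(ii) and (2.6) give

$$\sum\mathbb E\,\psi_n\langle X_{n+1}-X_n-u,y\rangle\simeq-(1-\beta)\sum\mathbb E\,\psi_n\langle((1-\gamma)D+\lambda_nM)X_n,y\rangle.\tag{2.10}$$

We claim that

$$\varepsilon\sum\mathbb E\,\chi_n\langle MX_n,y\rangle\simeq0\tag{2.11}$$

both for $\chi_n\equiv1$ and for $\chi_n=\xi_{i,n}$ with any $i\le J$. If $\chi_n=\xi_{i,n}$ with $i\le j$, the sum equals $\sum\mathbb E\langle Z_{i,n},M^*y\rangle$. Since $r_i\ge r_j$, the claim follows from (2.4), (2.8) and (2.9).

In the remaining cases, take $\psi_n=\chi_n\xi_{j,n}$. Then $\mathbb E\psi_n=0$. Given the signs up to time $n$, the mean of $\psi_{n+1}$ is $(1-r)\psi_n$ for a constant $0<r\le2r_j$. The left side of (2.10) is therefore

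$$\mathbb E\,\psi_l\langle X_l,y\rangle+r\sum\mathbb E\,\chi_n\langle Z'_{j,n},y\rangle\simeq0,$$

by (2.6), (2.8) and (2.9). On the right side, write $\lambda_n=\lambda'_n+\varepsilon\xi_{j,n}$. Neither $\lambda'_n$ nor $\chi_n$ involves the $j$th chain, so the sum on that side equals

$$\sum\mathbb E\,\chi_n\langle Z_{j,n},((1-\gamma)D+\lambda'_nM)^*y\rangle+\varepsilon\sum\mathbb E\,\chi_n\langle MX_n,y\rangle.$$

The first term is $\simeq0$ by (2.4), (2.8) and (2.9). This proves (2.11).

By (2.2) and (2.11), we have $|\sum\mathbb E\,\lambda_n\langle MX_n,y\rangle|\lesssim(J+1)^2\sqrt{m\Gamma}\,[y]_m$. Now use (2.10) with $\psi_n\equiv1$, whose left side is $\mathbb E\langle X_l,y\rangle-l\langle u,y\rangle$. Together with (2.11), this gives

$$|\langle M\bar X,y\rangle|+|\langle D\bar X,y\rangle|\lesssim(J+1)^2\sqrt{m\Gamma}\,[y]_m+m|\langle u,y\rangle|.\tag{2.12}$$

By (2.4) and (2.6), the same bound holds for $|\langle My,\bar X\rangle|+|\langle Dy,\bar X\rangle|$.

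*Step 4: conclusion.* Take a decomposition (2.5) of finite cost. For $G\in\{D,M\}$, (2.4) gives

$$|\langle Gv,y\rangle|\lesssim\min\{|v|\,\|y\|,\ \|v\|\,|y|\}\le[v]_m[y]_m.$$

Hence $|\langle u,y\rangle|\lesssim R[y]_m$ for every $y$. Insert (2.5) into (2.7). Estimate the terms containing $h$ and $e$ by (2.6), and the others by Step 3. We obtain

$$\Gamma\lesssim(J+1)^2\sqrt{m\Gamma}\,R+mR^2+\sqrt\Gamma.$$

Thus $\Gamma\lesssim1+(J+1)^4mR^2$, and (ii) follows from (2.6). □

**Lemma 2.6** *If $\Delta_m=O(m^{1/2-s})$ with $0<s\le1/2$, then a run with the step sizes* (2.2) *almost surely has order at least $s$.*

*Proof* We use the Rademacher–Menshov argument. Let $U_J$ be the maximum of $\|X(Q)\|$ over the dyadic intervals $Q\subset[2^J,2^{J+1})$. By Lemma 2.5(ii),

$$\mathbb EU_J^2\lesssim(J+1)^4\sum_{i=0}^J2^{J-i}2^{i(2-2s)}\le(J+1)^52^{J(2-2s)}.$$

By the Borel–Cantelli lemma, $U_J=O((J+1)^42^{J(1-s)})$ almost surely. The intersection of any interval with $[2^i,2^{i+1})$ is a disjoint union of at most $2(i+1)$ dyadic intervals. Thus every interval $Q\subset[0,2^{J+1})$ satisfies

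$$\|X(Q)\|\le\|u\|+2\sum_{i\le J}(i+1)U_i.$$

Lemma 2.2 now gives $\|x_n\|=O(n^{-s}\log^5n)$ almost surely. □

## 3 Main results

We first establish the guarantee and then show that it cannot be improved.

**Theorem 3.1** *Suppose that, for an affine problem and an anchor $u$, some stationary run has order at least $\nu>0$. Then each run with the same anchor and the step sizes* (2.2) *almost surely has order at least $\Psi(\nu)=\min\{2\nu/3,1/2\}$.*

*Proof* Let $0<\mu<\min\{\nu,3/4\}$, and let $P$ and $W$ be the operators of the stationary run. Lemma 2.3(ii) gives, for each $k\ge0$,

$$Pu=(I-W)y_k+h_k,\qquad\|y_k\|\lesssim2^{k(1-\mu)},\qquad\|h_k\|\lesssim2^{-k\mu}.$$

Put $v_0=y_0$ and $v_k=y_k-y_{k-1}$ for $k\ge1$. Then $\|v_k\|\lesssim2^{k(1-\mu)}$ and $\|(I-W)v_k\|\lesssim2^{-k\mu}$. By Lemma 2.1(i),

$$|v_k|^2\lesssim\|v_k\|^2-\|Wv_k\|^2\le2\|v_k\|\,\|(I-W)v_k\|\lesssim2^{k(1-2\mu)}.$$

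Given $m$, choose $l$ with $2^l\le m^{2/3}<2^{l+1}$. For $k\le l$ we then have $[v_k]_m\lesssim2^{k(3/4-\mu)}$. Write

$$u=h_l+(I-P)u+\sum_{k=0}^l(I-W)v_k.$$

By Lemma 2.1(iii), $|(I-P)u|_*\lesssim1$. By Lemma 2.1(ii), $(I-W)v_k$ is a fixed linear combination of $Dv_k$ and $Mv_k$, plus a vector of dual norm $\lesssim[v_k]_m$. This is a decomposition of the form (2.5), and so

$$\Delta_m\lesssim m^{1/2}2^{-l\mu}+2^{l(3/4-\mu)}\lesssim m^{1/2-2\mu/3}.$$

The quantity $\Delta_m$ does not depend on the parameters of any run. By Lemma 2.6, the random run almost surely has order at least $2\mu/3$. Letting $\mu$ increase to $\min\{\nu,3/4\}$ along a sequence finishes the proof. □

Replacing $F$ by $\sigma F$, with $\sigma>0$, does not change the solution set when $A=0$. The lower bound needs only that this normalization be unknown.

**Theorem 3.2** *Let $0<\nu\le1$ and $0\le\gamma<1$. There are an affine problem on a separable Hilbert space, with $A=0$, $\kappa=\gamma$ and a unique solution, and an anchor $u$ with the following properties. Apply* (1.2) *to the bifunction $\sigma F$, with $u_n\equiv x_0=u$.*

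(i) *For every $\sigma>0$, each stationary run with this $\gamma$ and step size $1/\sigma$ has order at least $\nu$.*

(ii) *Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\}\subset[a,b]\subset(0,\infty)$ be arbitrary sequences that do not depend on $\sigma$. Then, for almost every $\sigma>0$, the order of $\{x_n\}$ is at most $\Psi(\nu)$.*

*If the sequences in* (ii) *are random, then for almost every $\sigma$ the bound holds almost surely.*

*Proof* The space will be an orthogonal sum of blocks indexed by $k\ge1$, and we write $\omega=2^{-k}$. On each block we prescribe $B$, a nonexpansive operator $S_\gamma$ and the component $u^{(k)}$ of $u$. Then $S=(S_\gamma-\gamma I)/(1-\gamma)$ is $\gamma$-strictly pseudo-contractive. The last assertion of the theorem follows from (ii) by Fubini's theorem.

*Case 1: $\nu\le3/4$.* Each block is $\mathbb C^2$, regarded as a real Hilbert space. With $q=(1,\omega)^{\mathsf T}$, put

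$$B=\begin{pmatrix}-i\omega&0\\0&0\end{pmatrix},\qquad S_\gamma=(I+i\omega qq^{\mathsf T})^{-1},\qquad u^{(k)}=\omega^{2\nu}\begin{pmatrix}0\\1\end{pmatrix}.$$

Both $B$ and $i\omega qq^{\mathsf T}$ are skew-adjoint, so $B$ is monotone and $S_\gamma$ is nonexpansive. Their kernels meet only at $0$, so $\Omega=\{0\}$.

For the step size $1/\sigma$, the operator $P=S_\gamma(I+B)^{-1}$ satisfies

$$P^{-1}-I=\omega^2\begin{pmatrix}1&i+\omega\\ i&i\omega\end{pmatrix}.$$

Hence $P(u^{(k)}+y)=y$ for $y=\omega^{2\nu-2}(-i-\omega,1)^{\mathsf T}$. Applying Lemma 2.4 on each block gives, for $n\ge2$,

$$\|x_n\|^2\lesssim\sum_k\min\{16^{-k\nu},\ 16^{k(1-\nu)}n^{-2}\log^2n\}\lesssim n^{-2\nu}\log^2n.$$

This proves (i).

To prove (ii), write the $k$th block of $x_n$ as $\omega^{2\nu}(f_n(\sigma),g_n(\sigma))$. The resolvent is

$$(I+\lambda_n\sigma B)^{-1}=\mathrm{diag}\big((1-i\lambda_n\sigma\omega)^{-1},1\big).$$

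It is nonexpansive for all complex $\sigma$ with $\operatorname{Im}\sigma\ge0$. The recursion therefore defines rational functions $f_n,g_n$ with $|f_n|^2+|g_n|^2\le1$ on the closed upper half-plane. Here and in the rest of this proof, single bars denote the modulus.

We estimate these functions at $\sigma=i$. We have $S_\gamma=I-d\,qq^{\mathsf T}$, where $d=i\omega/(1+i\omega(1+\omega^2))$. Thus $|d|\le\omega$, and $|1-d|\le1$ because $1-d$ is an entry of $S_\gamma$. After division by $\omega^{2\nu}$, the blocks of $z_n$ and $S_\gamma z_n$ are

$$\zeta=\Big(\frac{(1-\alpha_n)f_n}{1+\lambda_n\omega},\ \alpha_n+(1-\alpha_n)g_n\Big),\qquad\eta=\zeta-d(\zeta_1+\omega\zeta_2)(1,\omega).$$

Consequently,

$$|\eta_1|\le\frac{|f_n|}{1+a\omega}+\omega^2,\qquad|\eta_2-\zeta_2|\le\omega^2(|f_n|+\omega).$$

Now $(f_0,g_0)=(0,1)$, and $(f_{n+1},g_{n+1})$ is a convex combination of $(f_n,g_n)$ and $\eta$. Induction gives

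$$|f_n(i)|\le(1+1/a)\omega,\qquad|1-g_n(i)|\le(2+1/a)n\omega^3.$$

By the Poisson formula for bounded harmonic functions,

$$\int_{\mathbb R}\big(1-\operatorname{Re}g_n(\sigma)\big)\frac{d\sigma}{\pi(1+\sigma^2)}=1-\operatorname{Re}g_n(i)\le(2+1/a)n\omega^3.$$

The integrand is nonnegative. On the $k$th block take $n=n_k=\lfloor8^k/k^2\rfloor$. The set where $\operatorname{Re}g_{n_k}<1/2$ then has Cauchy measure $O(k^{-2})$. By the Borel–Cantelli lemma, for almost every $\sigma$ we have

$$\|x_{n_k}\|\ge\tfrac12\,4^{-k\nu}\quad\text{for all large }k.$$

Thus the order is at most $2\nu/3$.

*Case 2: $\nu>3/4$.* Each block is $\mathbb R^2$. Let $B=\mathrm{diag}(1,0)$, let $S_\gamma$ be the orthogonal projection onto $(1,\omega)^\perp$, and put $u^{(k)}=k^{-1}(2,\omega)$. Again $\Omega=\{0\}$. For the step size $1/\sigma$ we have $Pu=0$. Hence $\|x_{n+1}\|\le(1-\tau_n)\|x_n\|$, and the order is at least $1$. This proves (i).

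For (ii), write the $k$th block of $x_n$ as $k^{-1}(f_n,\omega g_n)$. In the coordinates $(f,g)$, the anchor is $(2,1)$ and the projection is

$$(f,g)\mapsto\frac{g-f}{1+\omega^2}(-\omega^2,1).$$

This map and the resolvents are nonexpansive for the norm $|f|+|g|$, so all iterates have norm at most $3$. On this ball, the displayed map differs from its value at $\omega=0$ by at most $6\omega^2$. Thus $|g_n-\bar g_n|\le6n\omega^2$, where $(\bar f_n,\bar g_n)$ solves the recursion with $\omega=0$:

$$\bar f_{n+1}=\beta_n\bar f_n,\qquad\bar g_{n+1}=(1-\tau_n)\bar g_n+\tau_n-\frac{b_n}{1+\lambda_n\sigma}.$$

Here $(\bar f_0,\bar g_0)=(2,1)$, $\tau_n=(1-\beta_n)\alpha_n$ and $b_n=(1-\beta_n)(2\alpha_n+(1-\alpha_n)\bar f_n)>0$.

For $0<\sigma<\sigma'$, put

$$\delta=\min_{\lambda\in[a,b]}\Big(\frac1{1+\lambda\sigma}-\frac1{1+\lambda\sigma'}\Big)>0.$$

Since $(1-\tau_n)(2-\bar f_n)+b_n=2-\bar f_{n+1}$, induction gives

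$$\bar g_n(\sigma')-\bar g_n(\sigma)\ge\delta(2-\bar f_n)\ge2\delta(1-\beta_0),\qquad n\ge1.$$

On the $k$th block take $n=n_k=\lfloor4^k/k\rfloor$, so that $n_k\omega^2\to0$. It follows that $g_{n_k}(\sigma)$ tends to zero as $k\to\infty$ for at most one $\sigma$. For every other $\sigma$, we have $\limsup_kk2^k\|x_{n_k}\|>0$. Thus the order is at most $1/2$. □

The random steps can also be strictly better than every constant step. The next theorem gives the largest possible gain for orders up to one.

**Theorem 3.3**

(i) *If one run on an affine problem has order at least $\nu\in(0,1]$, then every run with the same anchor has order at least $\nu/2$.*

(ii) *For every $s\in(0,1/2]$, there are an affine problem, with $A=0$ and $\kappa=0$, and an anchor for which every stationary run has order exactly $s/2$, while each run with the step sizes* (2.2) *almost surely has order exactly $s$. No run on this problem has order larger than $s$.*

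*Proof* (i) Let $0<\mu<\nu$. Apply Lemma 2.3(i) to the first run with $N=\lceil\sqrt m\,\rceil$. This gives $u=h+e$ with $\sqrt m\,\|h\|+|e|_*\lesssim m^{(1-\mu)/2}$. For any other run, Lemma 2.5(i) yields $\|X(Q)\|\lesssim m^{1-\mu/2}$ on all intervals of length $m$. By Lemma 2.2, its order is at least $\mu/2$. Now let $\mu\to\nu$.

(ii) Let $H$ be the orthogonal sum of copies of $\mathbb R^3$ indexed by $k\ge2$, and put $\omega=2^{-k}$. Let $L_jx=\mathbf e_j\times x$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. On the $k$th block, put

$$B=\omega L_1,\qquad S=(I+\omega L_2)^{-1},\qquad u^{(k)}=\omega^s\mathbf e_1.\tag{3.1}$$

Then $\Omega=\{0\}$. On this block $\langle Bx,x\rangle=0$ and $\langle Dx,x\rangle=\|Dx\|^2$, so $|x|\lesssim\omega\|x\|$. Moreover,

$$u^{(k)}=Dv_k,\qquad v_k=\omega^{s-1}(I+\omega L_2)\mathbf e_3.$$

If $2^k\le m$, then $[v_k]_m\lesssim2^{k(1/2-s)}$. The remaining blocks of $u$ form a vector $h$ with $\|h\|\lesssim m^{-s}$. Hence $\Delta_m\lesssim m^{1/2-s}\log(2m)$. By Lemma 2.6, applied to exponents increasing to $s$, the random run almost surely has order at least $s$.

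For a stationary run, on the $k$th block we have

$$P_\lambda=I+O(\omega),\qquad I-W_\lambda=(1-\beta)\omega\big(\lambda L_1+(1-\gamma)L_2\big)+O(\omega^2).$$

The skew operator $\lambda L_1+(1-\gamma)L_2$ annihilates $q=\lambda\mathbf e_1+(1-\gamma)\mathbf e_2$. Placing $q$ in the $k$th block, we get $\|(I-W_\lambda)^*q\|\lesssim\omega^2$ and $\langle P_\lambda u,q\rangle=\omega^s(\lambda+O(\omega))$.

Suppose that this run has error $O(n^{-\mu})$ with $0<\mu\le1$. Pair the identity of Lemma 2.3(ii) with $q$, taking $N=\omega^{-2}$. For large $k$ this gives

$$\omega^s\lesssim\omega^2N^{1-\mu}+N^{-\mu}=2\omega^{2\mu}.$$

Hence every stationary run has order at most $s/2$. By (i), no run has order larger than $s$, so the random run has order exactly $s$. Another application of (i) shows that every stationary run has order exactly $s/2$. □

A translation moves the anchor of each example to the origin. Theorems 3.1 and 3.2 therefore give the following result for the minimum norm algorithm of [2, Corollary 3.5].

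**Corollary 3.4** *Fix $\alpha>0$, $\gamma\in[0,1)$ and $\nu\in(0,1]$, and take $u_n\equiv x_0=0$ in* (1.2). *Consider the affine problems with $A$ $\alpha$-inverse-strongly monotone and $\kappa\le\gamma$ on which some stationary run approaches the minimum norm element of $\Omega$ with order at least $\nu$. Choose deterministic or random sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, and $\{\lambda_n\}$ in a compact subset of $(0,2\alpha)$, independently of the problem. The largest order that such a choice can guarantee almost surely on each of these problems is $\min\{2\nu/3,1/2\}$. It is attained by* (2.1) *and* (2.2).

*Proof* Theorem 3.1 gives attainment. For optimality, apply Theorem 3.2 with a nonexceptional $\sigma>1/(2\alpha)$, so that the step size $1/\sigma$ is admissible. □

**Remark 3.5** A constant step size guarantees $\nu/2$ by Theorem 3.3(i). It cannot guarantee more, even if it is drawn at random. To see this, fix $\lambda_*>0$, let $V$ be the unilateral shift on $\ell^2$, and replace the blocks in (3.1) by $\ell^2\oplus\ell^2$. Put

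$$L_1(x,y)=\lambda_*^{-1}(-y,x),\qquad L_2(x,y)=(V^*y,-Vx),$$

which is the operator pair of the Su–Schrieffer–Heeger chain [13]. Take $A=0$, $x_0=u$ and

$$B=\omega L_1,\qquad S_\gamma=(I+\omega L_2)^{-1},\qquad u^{(k)}=\omega^\nu\big(0,(1,0,0,\dots)\big).$$

If $t=\lambda/\lambda_*<1$, then $\lambda L_1+L_2$ annihilates $(0,(1,t,t^2,\dots))$. The argument of Theorem 3.3(ii) shows that the order is at most $\nu/2$.

On the other hand, fix any $\lambda>\lambda_*$. Then $\lambda L_1+L_2$ is invertible, because $\|L_2\|=1$ and $\|(\lambda L_1)^{-1}\|<1$. After finitely many blocks are discarded, the operator

$$P_\lambda^{-1}-I=\omega(\lambda L_1+L_2+\omega\lambda L_1L_2)$$

has an inverse of norm $O(1/\omega)$ on every block. Lemma 2.4 then gives order at least $\nu$ for this $\lambda$. Given a randomly drawn constant step in $(0,2\alpha)$, it remains to choose $\lambda_*<\lambda<2\alpha$ so that this step lies below $\lambda_*$ with positive probability.
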